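# Front-End Memory and Recoverable Band Occupancy in Analog-to-Information Receivers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wideband receivers can sample below the Nyquist rate when few of their $m$ subbands are occupied. Forsythe et al. showed that a mixed-norm basis pursuit then recovers every signal occupying a fixed fraction of the band. Their front end is a dense Gaussian matrix, which must remember the whole observation. This paper treats linear front ends that downsample by an integer factor $d$, $2\le d\le m$, and remember only $L$ Nyquist samples. For $L\ge Cd\log m$, the largest number of subbands that this program can always recover is shown to be
$$\frac1d\min\Big\{m,\ \frac{m+L}{\log d}\Big\},$$
up to absolute constant factors and one subband. For fixed $d$, a nonvanishing fraction of the band is recoverable if and only if $L$ is at least of order $\log m$. For $2d\le L\le\log m$, the fraction lies between two powers of $L/\log m$. Memory of order $\epsilon^{-2}m\log(d/\epsilon)$ reaches the known long-block threshold of dense matrices to within a factor $1-\epsilon$. The upper bounds hold for every front end of the given memory. The lower bounds are attained by periodic designs that do not change as the observation is extended by further periods.

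## 1. INTRODUCTION

An analog-to-information receiver mixes its input with known waveforms, integrates, and samples at a reduced rate. Communications signals suit such a receiver because each fills a subband, so that its Fourier coefficients are active together. Forsythe et al. [1, Section 5.5] exploit this by minimizing the sum of the Euclidean norms of the subbands. Extending an argument of [2], they prove that, in the limit of long observations, all signals occupying a fraction $r$ of the band are recovered when $rd$ is below about $0.012$.

That theorem assumes a dense Gaussian matrix, whose memory grows with the observation time. The hardware described in [1, equation (45)] is instead a banded matrix. We extend the theorem to banded matrices, raise its constant, and determine how much memory its conclusion requires.

**Dense Front Ends** Block restricted isometry conditions were developed in [3]. Stojnic [4] obtained the long-block threshold $4r(1-r)d<1$, $r\le 1/2$, for dense Gaussian matrices. Dirksen and Ullrich [5] found the order of the number of measurements needed for stable recovery when the matrix is unrestricted. The threshold in Theorem 1(c) below is Stojnic's. Our contribution there is the memory at which it is reached.

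**Structured Front Ends** Uniform guarantees are known for the random demodulator [6], for block diagonal matrices [7], and for block diagonal matrices acting on group-sparse signals [8]. All lose logarithmic factors in the observation length, and [8] asks whether these factors can be improved. The recent bound for randomly selected Fourier rows [9] also retains a logarithm of the sparsity. At fixed $d$, each of these results guarantees a fraction of the band that tends to zero. The same is true of the theorems on proportional subsets of characters [11, 12]. The modulated wideband converter [10] handles unlimited observation time, but uses more channels than there are occupied subbands. We obtain a fixed fraction with $O(\log m)$ channels and show that no linear front end can do so with memory $o(\log m)$.

**Methods** The proofs draw on the following earlier ideas.

- Recovery is deduced from a norm ratio on the null space, as in [13], and periodic weights reduce a long observation to one period, as in [10].
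- We use Gordon's inequality [14] in a block form; see also [15].
- Exposing weights in order of size comes from Cherapanamjeri and Nelson [16]. Combining it with Talagrand's transportation inequality [17] is what leaves only one logarithm.
- Describing a vector by the steps of a descent algorithm follows Zhang [18]. A descent method is also used in [9].
- The upper bounds adapt the packing argument of [19] and the classical fact that thin sets of frequencies contain no large additive cubes; see [20].

Section 2 states the results. Sections 3 and 4 prove the lower and upper bounds, and Section 5 treats noise.

## 2. BASIS PURSUIT WITH A FINITE-MEMORY FRONT END

### 2.1 Signal and Receiver Model

Fix integers $2\le d\le m$ and put $p=m/d$. A signal $z\in\mathbb R^N$ has $N=m\lambda$ Nyquist samples, where $\lambda$ is even and $d$ divides $N$. Write $\hat z(\omega)=\sum_t z(t)e^{-i\omega t}$. We use the $N$ frequencies with $e^{i\omega N}=-1$, a half-bin offset that keeps them off the band edges.

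Band $j$ is the set $(j-1)\pi/m<|\omega|<j\pi/m$. It contains $\lambda$ of these frequencies. Let $\Psi_j$ be the $N\times\lambda$ matrix of the corresponding normalized sines and cosines, and let $P_j=\Psi_j\Psi_j^T$. Every row of $\Psi_j$ has squared norm $1/m$, and
$$m\|P_jz\|^2=\text{the mean of }|\hat z|^2\text{ over the frequencies in band }j.\tag{1}$$

Put $\|z\|_{2,1}=\sum_j\|P_jz\|$. Given $g=\Theta z$, the program of [1, equation (87)] is
$$\min_{\Theta z'=g}\|z'\|_{2,1}.\tag{2}$$
We say that $\Theta$ *recovers $S$ bands* if every $z$ occupying at most $S$ bands is the unique solution of (2).

**Definition 1** *A front end of memory $L$ is a real $(N/d)\times N$ matrix with $\Theta_{it}=0$ whenever $|t-id|>L$. We take $L=qd$ with $q$ a positive integer.*

One example is a block diagonal matrix with $q\times L$ blocks $G_b$. It represents $q$ channels that mix and integrate over consecutive windows of $L$ samples. We write $z_b\in\mathbb R^L$ for the part of $z$ in window $b$.

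**Definition 2** *$S^*(m,d,L)$ is the largest $S$ such that, for infinitely many $\lambda$, some front end of memory $L$ recovers $S$ bands.*

Below, $c$ and $C$ are positive absolute constants, and $c_d,C_d$ depend only on $d$.

### 2.2 Summary of Results

**Theorem 1** *Put*
$$S_0=\frac1d\min\Big\{m,\frac{m+L}{\log d}\Big\},\qquad \mu=2+\frac{\log m}{L}.$$

*(a) If $q\ge C\log m$, then $cS_0-1\le S^*\le CS_0+1$.*

*(b) If $q\ge2$, then*
$$\frac{c_d\,m}{\mu\log\mu}-1\le S^*\le\frac{Cm}{\mu^{c}}.$$

*(c) If $0<\epsilon\le1/2$ and $L\ge C\epsilon^{-2}m\log(d/\epsilon)$, then $S^*\ge S$ whenever $r=S/m\le1/2$ and $4r(1-r)d\le1-\epsilon$.*

*Both upper bounds hold for every front end of memory $L$, for all $q\ge1$ and all $\lambda$. Each lower bound is attained by one periodic $q$-channel design, simultaneously for all observation lengths that are multiples of its period.*

Part (a) separates three regimes, shown in the table up to constants and one band.

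| Memory (with $L\ge Cd\log m$) | Recoverable fraction $S^*/m$ |
|---|---|
| $L\le m$ | $1/(d\log d)$ |
| $m\le L\le m\log d$ | $L/(md\log d)$ |
| $L\ge m\log d$ | $1/d$ |

The first row is the order familiar from ordinary basis pursuit, and the last is the order obtained in [1]. Longer observation alone cannot move a receiver from the first row to the last. That takes memory of order $m\log d$.

## 3. PERFORMANCE BOUNDS: ACHIEVABLE OCCUPANCY

### 3.1 Reduction to One Period

Define
$$K(\Theta)=\min\{\|h\|_{2,1}^2:\ \Theta h=0,\ \|h\|=1\},$$
so that $1\le K(\Theta)\le m$.

**Lemma 1** *If $r=S/m\le1/2$ and $4S(1-r)<K(\Theta)$, then $\Theta$ recovers $S$ bands. In particular, this holds for every $S<K(\Theta)/4$.*

*Proof.* Let $T$ be a set of $S$ bands, and put $\sigma=\sum_{j\notin T}\|P_jz\|$. Suppose $\|z+h\|_{2,1}\le\|z\|_{2,1}$. Let $\alpha$ and $\beta$ be the sums of $\|P_jh\|$ over $T$ and its complement. The triangle inequality gives $\beta-\alpha\le2\sigma$. Since
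$$\alpha+\beta=2(1-r)\alpha+2r\beta+(1-2r)(\beta-\alpha),$$
Cauchy–Schwarz gives
$$\|h\|_{2,1}\le2\sqrt{S(1-r)}\,\|h\|+2\sigma.\tag{3}$$
If $\sigma=0$ and $\Theta h=0$, this forces $h=0$. ∎

**Lemma 2** *Let $0<\epsilon\le 1/2$, and let $\Theta_0$ be block diagonal with $B=2m\lceil2/\epsilon\rceil$ windows. Let $\Theta$ consist of $n$ copies of $\Theta_0$ along the diagonal. Then $K(\Theta)\ge(1-\epsilon)^2K(\Theta_0)$ for every $n$.*

*Proof.* Put $N_0=BL$ and let $\Theta z=0$. For each of the $n$ values $\phi\in(0,2\pi)$ with $e^{in\phi}=-1$, and for $1\le t\le N_0$, define
$$z^\phi(t)=n^{-1/2}\sum_{k=0}^{n-1}e^{-ik\phi}z(t+kN_0),\qquad w^\phi(t)=e^{-i(\phi-\pi)t/N_0}z^\phi(t).$$
Then $\Theta_0z^\phi=0$, and for every integer $l$,
$$\hat z\big((\phi+2\pi l)/N_0\big)=\sqrt n\,\widehat{w^\phi}\big((\pi+2\pi l)/N_0\big).$$
The band edges are multiples of $2\pi/N_0$, so these two frequencies lie in the same band. Hence $\|P_jz\|^2=\sum_\phi\|P_jw^\phi\|^2$, where $P_j$ on the right acts on one period.

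Freeze the phase factor in $w^\phi$ on each window. This produces a complex null vector of $\Theta_0$ with the same norm, at distance at most $(\pi/B)\|w^\phi\|$ from $w^\phi$. Let $x_1,\dots,x_{2n}$ be the real and imaginary parts of these null vectors. By Minkowski's inequality,
$$\|z\|_{2,1}+\frac{\pi\sqrt m}{B}\|z\|\ge\sum_j\Big(\sum_k\|P_jx_k\|^2\Big)^{1/2}\ge\Big(\sum_k\|x_k\|_{2,1}^2\Big)^{1/2}\ge\sqrt{K(\Theta_0)}\,\|z\|.$$
Finally, $\pi\sqrt m/B\le\epsilon\le\epsilon\sqrt{K(\Theta_0)}$. ∎

### 3.2 Data-Dependent Window Weights

A worst-case signal can distribute its energy among the windows after seeing the front end. The next lemma bounds what it gains by doing so.

We use Talagrand's inequality in the form given by its proof in [17]. Let $X$ have density $f$ with respect to standard Gaussian measure. Obtain $X'_i$ by applying to $X_i$ its conditional distribution function given $X_1,\dots,X_{i-1}$, followed by the inverse normal distribution function. Then $X_i'$ is standard normal and independent of $X_1,\dots,X_{i-1}$, and
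$$E\|X-X'\|^2\le2E\log f(X).\tag{4}$$

**Lemma 3** *Let $\xi=(\xi_b)$ consist of $B$ independent standard Gaussian vectors in $\mathbb R^L$. Let $a=a(\xi)$ be a measurable nonnegative vector with $\|a\|\le R$, whose nonzero entries belong to a fixed set of $J$ numbers. Write $a\xi=(a_b\xi_b)_b$. There is a random vector $y=(y_b)$ such that*
$$E\|a\xi-y\|^2\le4R^2+8R^2\log(BJ).\tag{5}$$
*Moreover, for all fixed matrices $V_b$ with $\|V_b\|\le1$ and $\|V_b\|_F^2\le\kappa$, and all $u>0$,*
$$\mathrm{Prob}\Big(\Big\|\sum_bV_b^Ty_b\Big\|\ge R(\sqrt\kappa+u)\Big)\le e^{-u^2/2}.\tag{6}$$

*Proof.* By scaling, take $R=1$. For $\ell\ge0$ let $I_\ell=\{b:2^{-\ell-1}<a_b^2\le2^{-\ell}\}$. Only finitely many levels can be nonempty. Let $A_\ell$ equal $a$ on $I_0\cup\dots\cup I_\ell$ and zero elsewhere, and let $n_\ell$ be the size of its support.

Give each possible value of $A_\ell$ with $n$ nonzero entries the weight $(BJ)^{-n}$. The weights sum to at most $(1+1/B)^B\le e$. By Gibbs' inequality, the entropy of $A_\ell$ satisfies
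$$H(A_\ell)\le1+\log(BJ)\,En_\ell.$$

Condition on $A_\ell=\alpha$. The density of $\xi$ with respect to Gaussian measure is then at most $1/\mathrm{Prob}(A_\ell=\alpha)$. Order the coordinates with the earlier levels first and $I_\ell$ next. Apply the transformation in (4), and keep only its outputs $\xi_b'$ for $b\in I_\ell$. Averaging over $\alpha$ gives
$$E\sum_{b\in I_\ell}\|\xi_b-\xi_b'\|^2\le2H(A_\ell).$$
Put $y_b=a_b\xi_b'$, with $y_b=0$ when $a_b=0$. Since $\sum_\ell2^{-\ell}n_\ell\le4\|a\|^2\le4$, summing with weights $2^{-\ell}$ proves (5).

Let $\mathcal F_\ell$ be generated by $A_\ell$ and the $\xi_b$ of the earlier levels. It determines the $y_b$ of the earlier levels. Given $\mathcal F_\ell$, the vectors $\xi_b'$, $b\in I_\ell$, are independent standard Gaussians. Thus $\zeta_\ell=\sum_{b\in I_\ell}V_b^Ty_b$ is conditionally centered Gaussian. Its covariance $\Sigma$ satisfies $\|\Sigma\|\le v_\ell$ and $\operatorname{tr}\Sigma\le\kappa v_\ell$, where $v_\ell=\sum_{b\in I_\ell}a_b^2$ and $\sum_\ell v_\ell\le1$.

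Fix $0<s<1$, and for $0\le v\le1$ put
$$F(x,v)=(1-sv)^{-\kappa/2}\exp\frac{s\|x\|^2}{2(1-sv)}.$$
For $v\ge v_\ell$ and $s'=s/(1-s(v-v_\ell))$, the conditional expectation of $e^{s'\|x+\zeta_\ell\|^2/2}$ is
$$\det(I-s'\Sigma)^{-1/2}e^{s'x^T(I-s'\Sigma)^{-1}x/2}\le(1-s'v_\ell)^{-\kappa/2}\exp\frac{s'\|x\|^2}{2(1-s'v_\ell)}.$$
The determinant bound uses convexity of $t\mapsto-\log(1-s't)$ on $[0,v_\ell]$. It follows that
$$E[F(x+\zeta_\ell,v-v_\ell)\mid\mathcal F_\ell]\le F(x,v).$$
Iterate from $(x,v)=(0,1)$ and use $F(x,v)\ge F(x,0)$. This gives $E\exp(s\|\sum_\ell\zeta_\ell\|^2/2)\le(1-s)^{-\kappa/2}$. Markov's inequality with $1-s=(1+u/\sqrt\kappa)^{-2}$ proves (6). ∎

### 3.3 Gaussian Channels

**Lemma 4** *Let $0<\epsilon\le1/2$, $B=2m\lceil2/\epsilon\rceil$ and $q\ge C\epsilon^{-2}\log(m/\epsilon)$. Put $\kappa=\max(1,L/m)$ and $u^2=2\log(512d/\epsilon^2)$. If $\Theta_0$ has $B$ independent standard Gaussian blocks $G_b$, then with probability at least $1-e^{-\epsilon^2q/8}$,*
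$$\sqrt{K(\Theta_0)}\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\sqrt p}{1+u/\sqrt\kappa}.\tag{7}$$

*Proof.* Put $R=1+\epsilon$ and $\varsigma^2=\min(1,L/m)$, so that $\varsigma^2\kappa=L/m=q/p$. Put $\tau=R\varsigma(\sqrt\kappa+u)$. It suffices to show that
$$Q=\min_{\|z\|=1}\big(\|\Theta_0z\|+\tau\|z\|_{2,1}\big)\ge(1-\epsilon)\sqrt q.$$
The function $Q$ is 1-Lipschitz in the Gaussian entries. By Gaussian concentration, we need only prove $EQ\ge(1-\epsilon/2)\sqrt q$.

Gordon's inequality [14] applies to centered Gaussian processes with $EX_{z,w}X_{z',w'}\ge EY_{z,w}Y_{z',w'}$, where equality holds when $z=z'$. For any deterministic shift $\psi(z)$ it gives
$$E\min_z\max_w\big(X_{z,w}+\psi(z)\big)\ge E\min_z\max_w\big(Y_{z,w}+\psi(z)\big).$$
It extends from finite index sets to continuous processes and shifts on compact sets. For unit vectors $z\in\mathbb R^{BL}$ and $w\in\mathbb R^{Bq}$, take
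$$X_{z,w}=\sum_b\big(\langle w_b,G_bz_b\rangle+\gamma_b\|z_b\|\|w_b\|\big),\qquad Y_{z,w}=\sum_b\big(\|z_b\|\langle g_b,w_b\rangle+\|w_b\|\langle\xi_b,z_b\rangle\big),$$
with $\gamma_b,g_b,\xi_b$ independent standard Gaussians. The difference of the covariances is
$$\sum_b\big(\|z_b\|\|z_b'\|-\langle z_b,z_b'\rangle\big)\big(\|w_b\|\|w_b'\|-\langle w_b,w_b'\rangle\big),$$
so the hypotheses hold.

Let $D(y)=\big(\sum_j(\|P_jy\|-\tau)_+^2\big)^{1/2}$. This is the distance from $y$ to a convex set, so it is convex and 1-Lipschitz. For unit $z$ we have $\langle y,z\rangle+\tau\|z\|_{2,1}\ge-D(y)$. Choosing $w_b=\|z_b\|g_b/\|g_b\|$ in $Y$ therefore gives
$$EQ\ge E\min_b\|g_b\|-E\max_b|\gamma_b|-E\max_{a\ge0,\,\|a\|=1}D(a\xi).\tag{8}$$
The first two terms together are at least $\sqrt q-C\sqrt{\log B}$.

Let $\mathcal A$ be the set of nonnegative vectors of norm at most $R$ whose entries are multiples of $\epsilon/\sqrt B$. Rounding up shows that each nonnegative unit vector lies in a box with corners in $\mathcal A$. By convexity, the last maximum in (8) is at most the maximum over $\mathcal A$. Apply Lemma 3 to a maximizer $a(\xi)\in\mathcal A$, with $J\le2\sqrt B/\epsilon$.

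The rows of $\Psi_j$ in window $b$, divided by $\varsigma$, form a matrix $V_b$ with $\|V_b\|\le1$ and $\|V_b\|_F^2=\kappa$. Integrating (6) for each band gives
$$ED(y)^2\le2mR^2\varsigma^2e^{-u^2/2}\le8qd\,e^{-u^2/2}=\epsilon^2q/64.$$
By (5), the last expectation in (8) is at most $\epsilon\sqrt q/8+C\sqrt{\log(m/\epsilon)}$. The assumption on $q$ completes the proof. ∎

For the lower bound in Theorem 1(a), use Lemmas 2 and 4 with $\epsilon=1/2$. Since $\kappa p=\max(p,q)$, they give
$$K(\Theta)\ge\frac{cp}{1+(\log d)/\kappa}\ge c'S_0$$
for every number of periods. Lemma 1 now applies.

For (c), note that $\log(m/\epsilon)\le p\log(d/\epsilon)$. The assumption on $L$ thus allows both lemmas to be used with $\epsilon'=\epsilon/10$, and it makes $u/\sqrt\kappa\le\epsilon'$. Hence $K(\Theta)\ge(1-\epsilon')^8p>(1-\epsilon)p$, and Lemma 1 proves (c).

### 3.4 Fewer Channels

For the lower bound in (b), we split the channels into two groups. One group uses the same weights in every window, and the other uses independent weights. Take $B=8m$ and $q'=\lfloor q/2\rfloor\ge L/(3d)$.

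Let $\Pi$ project onto a uniformly random $q'$-dimensional subspace of $\mathbb R^L$. For a real unit vector $v$ and $\beta<1$, the probability that $\|\Pi v\|^2\le\beta q'/L$ is at most $(e\beta)^{q'/2}$ [21, Lemma 2.2]. Applying this to the larger of the real and imaginary parts, we find $\eta=\eta(d)\in(0,1)$ such that
$$\mathrm{Prob}(\|\Pi v\|\le\eta\|v\|)\le e^{-L}\qquad(0\ne v\in\mathbb C^L).\tag{9}$$

**Lemma 5** *There are a rank-$q'$ real projector $\Pi_*$ and a constant $c_1=c_1(d)>0$ such that, for all $\theta$ and all $v\in\mathbb C^L$ with $\Pi_*v=0$,*
$$\frac1L\sum_{k=1}^L|\hat v(\theta+2\pi k/L)|\ge c_1\|v\|.$$

*Proof.* Let $\mathcal V$ be the set of unit vectors in $\mathbb C^L$ that violate the inequality for some $\theta\in[0,2\pi/L]$. The numbers $x_k=L^{-1/2}\hat v(\theta+2\pi k/L)$ are coordinates in an orthonormal basis, and a violation means $\|x\|_1<c_1\sqrt L$. Thus $\mathcal V$ is empty unless $L>c_1^{-2}$.

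Round $\theta$ to a grid of spacing $\eta/(8L)$. Round the real and imaginary parts of $x$ toward zero to multiples of $\eta^2/(128c_1\sqrt L)$. Each operation moves $v$ by at most $\eta/8$.

The number of outcomes is at most $C/\eta$ times the number of points of $\mathbb Z^{2L}$ with $\ell_1$ norm at most $200c_1^2L/\eta^2$. For $c_1$ small enough and $L>c_1^{-2}$, this is less than $e^L$. By (9), some $\Pi_*$ satisfies $\|\Pi_*v'\|>\eta\|v'\|$ for every outcome $v'$. Such a projector annihilates no member of $\mathcal V$. ∎

Number the windows $b=0,\dots,B-1$. Let $\theta$ be uniform on the $B$ frequencies of one period that lie in $(0,2\pi/L)$. Define
$$Z(\theta)=\sum_bz_be^{-i\theta bL},\qquad \|Z\|_{L^s}=\big(E_\theta\|Z(\theta)\|^s\big)^{1/s}.$$
Then $z_b=E_\theta Z(\theta)e^{i\theta bL}$ and $\|Z\|_{L^2}=\|z\|$.

**Lemma 6** *There are rank-$q'$ real projectors $\Pi_b$ such that $\|Z\|_{L^2}^2\le C_d\,\mu\log\mu\,\|Z\|_{L^1}^2$ whenever $\Pi_bz_b=0$ for all $b$.*

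*Proof.* Put $s=4+\log\mu$ and $s'=s/(s-1)$. Normalize $\|Z\|_{L^{s'}}=1$, so that every $\|z_b\|\le1$. We describe $z$ by descending the function
$$F(Y)=\tfrac12\|Y\|_{L^s}^2-\operatorname{Re}E_\theta\langle Y,Z\rangle\ge-\tfrac12$$
from $Y=0$. The gradient of the first term is $\nabla(\theta)=\|Y\|_{L^s}^{2-s}\|Y(\theta)\|^{s-2}Y(\theta)$, taken to be zero at $Y=0$. By Hölder's inequality, the second derivative in a direction $H$ is at most $s\|H\|_{L^s}^2$. Put $y_b=E_\theta\nabla(\theta)e^{i\theta bL}$.

Fix a $\frac12$-net of the unit sphere of $\mathbb C^L$ with at most $25^L$ points. Stage $\ell=1,2,\dots$ repeats the following step while some $b$ has $\|z_b-y_b\|>2^{-\ell}$. Choose a net point $v$ with $\operatorname{Re}\langle v,z_b-y_b\rangle\ge2^{-\ell-1}$, and add $2^{-\ell}(2s)^{-1}ve^{-i\theta bL}$ to $Y$.

Each step lowers $F$ by at least $4^{-\ell}/(8s)$. If stage $\ell$ takes $n_\ell$ steps, then $\sum_\ell4^{-\ell}n_\ell\le4s$.

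Record each pair $(b,v)$ and the end of each stage. The record through stage $\ell$ is a word of length $\nu_\ell=\ell+n_1+\dots+n_\ell$ in an alphabet of at most $A=25^LB+1$ letters, and
$$\sum_\ell4^{-\ell}\nu_\ell\le6s.\tag{10}$$
The word alone determines $\ell$, $y$ and the set $I=\{b:\|y_b\|\ge2^{-\ell}/\eta\}$.

Now draw the $\Pi_b$ independently. Call a word of length $\nu$ *bad* if $L|I|>\nu\log(3A)$ and $\|\Pi_by_b\|\le\eta\|y_b\|$ for all $b\in I$. By (9), a bad word exists with probability at most $\sum_{\nu\ge1}A^\nu(3A)^{-\nu}=1/2$. Fix projectors with no bad word.

Suppose $\Pi_bz_b=0$ for all $b$, and let $I_\ell$ be the set obtained after stage $\ell$. At that point $\|\Pi_by_b\|\le2^{-\ell}$ for all $b$, so $|I_\ell|\le\nu_\ell\log(3A)/L\le C\mu\nu_\ell$. Also, $I_\ell$ contains every $b$ with $\|z_b\|\ge2^{1-\ell}/\eta$. Assigning each nonzero $z_b$ to the first such $\ell$, and using (10), gives
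$$\|Z\|_{L^2}^2\le16\eta^{-2}\sum_\ell4^{-\ell}|I_\ell|\le C_d\,\mu s\,\|Z\|_{L^{s'}}^2.$$
Finally, $\|Z\|_{L^{s'}}\le\|Z\|_{L^1}^{1-2/s}\|Z\|_{L^2}^{2/s}$. Therefore $\|Z\|_{L^2}^2\le(C_d\mu s)^{s/(s-2)}\|Z\|_{L^1}^2$, and the choice of $s$ gives the claim. ∎

Let $G_b$ have $q$ orthonormal rows whose span contains the ranges of $\Pi_*$ and $\Pi_b$. If $\Theta_0z=0$, then $\Pi_*Z(\theta)=0$ for all $\theta$. Moreover, $\hat z$ agrees with the transform of the vector $Z(\theta)$ at the frequencies $\theta+2\pi k/L$. Equation (1) and Lemmas 5 and 6 give
$$\|z\|_{2,1}\ge\sqrt m\,\operatorname{mean}|\hat z|\ge c_1\sqrt m\,\|Z\|_{L^1}\ge\Big(\frac{c_d\,m}{\mu\log\mu}\Big)^{1/2}\|z\|.$$
Lemma 2 with $\epsilon=1/2$, followed by Lemma 1, proves the lower bound in Theorem 1(b).

## 4. PERFORMANCE BOUNDS: LIMITS FOR EVERY FRONT END

Throughout this section, $\Theta$ is any front end of memory $L$ that recovers $S\ge1$ bands. The only use of the memory assumption is that an interval of $n$ samples meets at most
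$$(n-1+2L)/d+1\tag{11}$$
rows of $\Theta$.

### 4.1 Short Pulses

First, $2S\le p$. Otherwise a dimension count gives a null vector on at most $2S$ bands, and this is a difference of two $S$-band signals.

We next construct signals $v_1,\dots,v_m$, supported in a common interval of at most $100m$ samples, with
$$\|P_jv_j\|=1,\qquad\sum_{i\ne j}\|P_iv_j\|\le1/5.\tag{12}$$
If $\lambda\le100$, any unit vector in band $j$ will do. Otherwise let $w$ be the convolution of two rectangular windows of length $50m$ and sum one. Then $\hat w(0)=1$, and $|\hat w(\omega)|\le(\pi/(50m\omega))^2$ for $|\omega|\le\pi$.

Put $v_j(t)=w(t)\cos\omega_jt$, where $\omega_j=\pi(j-\frac12)/m$. On band $i\ne j$ we have $|\hat v_j|\le1/(625(i-j)^2)$. By (1), $\sum_{i\ne j}\|P_iv_j\|\le0.006/\sqrt m$. On the other hand, $\|v_j\|\ge|\hat v_j(\omega_j)|/\sqrt{100m}\ge0.04/\sqrt m$. Rescaling gives (12).

Consider the seminorm
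$$\nu(z)=\min\{\|z'\|_{2,1}:\Theta z'=\Theta z\}.$$
It is at most $\|z\|_{2,1}$, with equality on $S$-band signals. By (11), on the span of the $v_j$ it induces a norm on a space of dimension $n\le101(p+q)$.

Suppose $s=\lfloor S/2\rfloor\ge1$. There are at least $(m/4s)^{s/2}$ subsets of $\{1,\dots,m\}$ of size $s$ whose pairwise intersections have size less than $s/2$ [19]. For each such set $T$, put $z_T=\sum_{j\in T}v_j$. Then $\nu(z_T)\le6s/5$.

By (12), the difference $z_T-z_{T'}$ is within $|T\triangle T'|/5$ in mixed norm of an $S$-band signal whose mixed norm is $|T\triangle T'|>s$. Thus $\nu(z_T-z_{T'})>4s/5$. Comparing volumes shows that there are at most $4^n$ sets.

Since $m/4s\ge d$, we obtain $s\log d\le C(p+q)$. Together with $2S\le p$, this gives $S\le CS_0+1$, the upper bound in Theorem 1(a).

### 4.2 Repeated Null Vectors

A front end with short memory has many short null vectors, and some of them must nearly repeat. We combine the repetitions into a null vector with a concentrated spectrum.

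Integrals and $L^1$ norms in this subsection use normalized measure on the circle. We use Bernstein's inequality, $\|f'\|_1\le n\|f\|_1$, for a trigonometric polynomial of degree $n$. Put
$$\Gamma(f)=\|f\|_1^{-1/2}\int|f|^{1/2}\le1.$$

**Lemma 7** *There are absolute constants $\zeta_0,\vartheta\in(0,1)$ with the following property. Let $f\ne0$ have degree at most $n$, and let $\Delta$ be a positive integer with $2\pi n/\Delta\le\zeta\le\zeta_0$. Then $f_+=(1+e^{-i\Delta\omega})f$ satisfies*
$$\|f_+\|_1\ge\|f\|_1,\qquad\Gamma(f_+)\le\vartheta\,\Gamma(f)+3\sqrt\zeta.$$

*Proof.* Normalize $\|f\|_1=1$ and put $w=|1+e^{-i\Delta\omega}|$. The mean of $w$ is $4/\pi$. The mean $\gamma$ of $\sqrt w$ is an absolute constant strictly below $\sqrt{4/\pi}$.

Let $\bar f$ be the average of $|f|$ on each period of $w$. Bernstein's inequality gives $\||f|-\bar f\|_1\le\zeta$, and hence $\||f|^{1/2}-\bar f^{1/2}\|_1\le\sqrt\zeta$. Therefore
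$$\int|f|w\ge\frac4\pi-2\zeta,\qquad\int(|f|w)^{1/2}\le\gamma\,\Gamma(f)+(\gamma+\sqrt2)\sqrt\zeta.$$
Choose $\zeta_0$ so that $4/\pi-2\zeta_0>\max(1,\gamma^2)$. ∎

Let $k\ge1$ be an integer, to be fixed below. Put $n=2L+3$ and $\eta=2^{-k}/100$. Let $\Lambda$ be the least power of two with $2\pi/\Lambda\le2^{-k}\zeta_0$. Let $\rho_0$ be the largest power of two not exceeding $(\eta/3)^n$. Define
$$\rho_i=\rho_{i-1}^2/4,\qquad H_0=\Lambda,\qquad H_i=2\Lambda H_{i-1}/\rho_{i-1},\qquad H=H_k.$$
These are all powers of two, and $\log(400nH)\le C_23^kL$ for an absolute constant $C_2$. Choose the largest $k$ with $C_23^kL\le\log m$. If no $k\ge1$ qualifies, then $\mu$ is bounded and there is nothing to prove. Otherwise $nH\le m/400$.

Divide the first $nH$ samples into $H$ intervals of length $n$. By (11), each interval meets fewer than $n$ rows and so supports a null vector. Translate the null vector in interval $b$ to the first interval, and scale it to obtain $v_b\in\mathbb R^n$ with $\|\hat v_b\|_1=1$.

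The unit sphere of this norm has an $\eta$-net of at most $(3/\eta)^n$ points. Hence there are a vector $v$ with $\|\hat v\|_1=1$ and a set $A_0\subset\{0,\dots,H-1\}$ of density at least $\rho_0$ such that $\|\hat v_b-\hat v\|_1\le\eta$ for all $b\in A_0$.

Suppose $A_{i-1}$ has density at least $\rho_{i-1}$. Partition $\{0,\dots,H-1\}$ into progressions of step $H_{i-1}$ and length $2/\rho_{i-1}$. Within these progressions there are at least $\rho_{i-1}H/2$ pairs of successive members of $A_{i-1}$. They have fewer than $2/\rho_{i-1}$ possible differences. Some difference $e_i$ therefore makes
$$A_i=A_{i-1}\cap(A_{i-1}-e_i)$$
have density at least $\rho_i$. Since $H_{i-1}\le e_i\le(2/\rho_{i-1}-1)H_{i-1}$, induction gives
$$1+e_1+\dots+e_{i-1}\le H_{i-1}/\Lambda\le e_i/\Lambda.\tag{13}$$

Pick $b\in A_k$. All $2^k$ indices $b+\sum_{i\in I}e_i$, $I\subset\{1,\dots,k\}$, lie in $A_0$. Let $z$ be the sum of the scaled null vectors in these intervals, and put
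$$f(\omega)=\hat v(\omega)\prod_{l=1}^k\big(1+e^{-ine_l\omega}\big).$$
Then $\Theta z=0$ and $\||\hat z|-|f|\|_1\le2^k\eta=1/100$. By (13), Lemma 7 applies to each factor with $\zeta=2^{-k}\zeta_0$. It gives
$$\|f\|_1\ge1,\qquad\Gamma(f)\le Ce^{-ck}.\tag{14}$$

Let $\varphi$ be the step function equal to $\sqrt m\|P_jz\|$ on band $j$. By (1), its value on each of the $2m$ arcs lies between the extremes of $|\hat z|$ on that arc. Bernstein's inequality gives $\|\varphi-|\hat z|\|_1\le(\pi nH/m)\|\hat z\|_1$. Consequently $\|\varphi-|f|\|_1\le\|f\|_1/40$.

For any set $T$ of $S$ bands, the signals $\sum_{j\in T}P_jz$ and $-\sum_{j\notin T}P_jz$ have the same measurements. Recovery thus implies that $T$ carries at most half of $\|z\|_{2,1}$. So every set $E$ of measure at most $r=S/m$ satisfies $\int_E\varphi\le\frac12\int\varphi$, and hence $\int_E|f|\le\frac34\|f\|_1$.

Take $E=\{|f|>\|f\|_1/r\}$. Then
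$$\tfrac14\|f\|_1\le\int_{E^c}|f|\le\big(\|f\|_1/r\big)^{1/2}\int|f|^{1/2}.$$
It follows that $r\le16\,\Gamma(f)^2$. By (14) and the choice of $k$, we get $r\le C\mu^{-c}$. This completes the proof of Theorem 1. ∎

## 5. THE NOISY CASE

The designs of Section 3 are stable. Orthonormalize the rows within each window, which changes neither the memory nor the null space. Let $g=\Theta z+e$ with $\|e\|\le\delta$, and let $z'$ minimize $\|\cdot\|_{2,1}$ subject to $\|\Theta z'-g\|\le\delta$. Write $K=K(\Theta)$, and let $\sigma$ be the mixed norm of $z$ outside its $S$ largest bands. If $r\le1/2$ and $\varrho=2\sqrt{S(1-r)/K}<1$, then
$$\|z'-z\|\le\frac{2}{1-\varrho}\Big[\big(1+\sqrt{m/K}\big)\delta+\frac{\sigma}{\sqrt K}\Big].\tag{15}$$
Indeed, $h=z'-z$ is within $2\delta$ of the null space. Thus $\|h\|\le2\delta+(\|h\|_{2,1}+2\delta\sqrt m)/\sqrt K$, and (3) gives (15).

The upper bounds also constrain well-conditioned receivers that use other algorithms. Suppose
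$$\|z\|\le\|\Theta z\|\le A\|z\|$$
for all $S$-band signals. Split a null vector $h$ into pieces $h_0,h_1,\dots$ of $S$ bands each, in decreasing order of band norm. Then $\|h_0\|\le A\sum_{k\ge1}\|h_k\|$ and $\sum_{k\ge1}\|h_k\|\le\|h\|_{2,1}/\sqrt S$. Hence $K(\Theta)\ge S/(1+A)^2$. Lemma 1 and Section 4 give
$$S\le C(1+A)^2\big(1+\min\{S_0,\ m\mu^{-c}\}\big).$$
In particular, a front end with memory $o(\log m)$ cannot have bounded condition number on all signals occupying a fixed fraction of the band.

## 6. FUTURE WORK

The two exponents in Theorem 1(b) do not match, and the constant in its lower bound depends on $d$. The exact order of $S^*$ for $q$ below $\log m$ is therefore left open. Our designs use real weights chosen at random. Explicit designs, and $\pm1$ weights attaining the constant in Theorem 1(c), would be useful for hardware.

## 7. SUMMARY

The recovery theorem of [1] remains true for front ends whose memory does not grow with the observation time. At a fixed downsampling factor, memory of order $\log m$ is necessary and sufficient for recovering a fixed fraction of the band. For $L\ge Cd\log m$, the best number of recoverable bands is determined up to absolute constants and one band. The occupancy of order $1/d$ found in [1] is reached when the memory is of order $m\log d$, and a larger multiple of this memory approaches the dense threshold $4r(1-r)d=1$.
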